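# Restoring global error bounds for convex polynomial systems without auxiliary variables: always possible in dimension four, not in dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a consistent system of convex polynomial inequalities over a polyhedron can be rewritten, in the same variables, so that it has a global error bound. Up to dimension four it can: shrinking the polyhedron gives a Lipschitzian bound. In dimension five we construct two convex polynomial inequalities with a Slater point, and a sequence whose distance to their solution set tends to infinity. In *every* description of this set by finitely many convex polynomials over a polyhedron, the sequence eventually lies in the polyhedron and its residual tends to zero.

The construction sets two further limits to Ngai's results. His Lipschitzian bound, under the Slater condition and his asymptotic condition, holds over $K\times\mathbb R^l$ for all $l$ exactly when the closed convex set $K$ is at finite Hausdorff distance from a polyhedron. Deciding whether a Slater system has a global error bound is coNP-hard, even for two convex polynomials of degree at most 36 over a half-space.

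**Mathematics Subject Classification:** 49J53, 90C25, 90C31.

**Key words:** Error bound, convex polynomial, polyhedral constraint, reformulation

## 1 Introduction

By a *description* of a nonempty set $S\subseteq\mathbb R^n$ we mean a polyhedron $K\subseteq\mathbb R^n$ and convex polynomials $f_1,\dots,f_p$ on $\mathbb R^n$ such that

$$S=\{x\in K:\ f(x)\le 0\},\qquad f:=\max\{f_1,\dots,f_p\}. \tag{1}$$

Auxiliary variables are not allowed. The description has a *Lipschitzian global error bound* if, for some $\tau>0$,

$$d(x,S)\le\tau[f(x)]_+\quad\text{for all }x\in K. \tag{2}$$

More generally, it has a *global error bound* if $d(x,S)\le\Psi([f(x)]_+)$ on $K$ for some function $\Psi$ with $\Psi(t)\to0$ as $t\to0$. This includes all Hölderian bounds.

Hoffman [3] proved (2) for affine systems. Under the Slater condition, that $f(x_0)<0$ for some $x_0\in K$, it was obtained by Robinson [11] for bounded $S$, by Luo and Luo [7] for convex quadratics, and by Li [5, 6] for one convex polynomial. Ngai [10] treated any number of convex polynomials under the following condition on recession functions:

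$$(\mathcal A_\infty)\qquad v\in K^\infty,\ \ \max_i f_i^\infty(v)=0\quad\Longrightarrow\quad f_i^\infty(v)=0\ \text{ for all } i.$$

He proved (2) under the Slater condition, and a Hölderian bound without it. In the absence of $(\mathcal A_\infty)$ he obtained estimates in which the residual is multiplied by norms of derivatives of the $f_i$ [10, Theorems 7 and 12]. The local theory has since been sharpened by Borwein, Li and Yao [1] and by Yi, Li and Pong [13], who reach the exponent $d^{-\min\{p,n\}}$ for $p$ inequalities of degree at most $d$. Globally, some assumption is needed. An example due to Shironin [12], which we know through Li's work [5, 6], satisfies the Slater condition and has no Hölderian global error bound.

That example is a defect of the description only. It consists of one linear and one nonlinear inequality. If the linear one is moved into $K$, then $p=1$ and (2) holds. A failure of the Slater condition is also removable. As in facial reduction [2], one intersects $K$ with the affine hull of $S$ and discards the polynomials that vanish on $S$. One may therefore hope that every set (1) has *some* description satisfying (2), so that the hypotheses and the derivative factors of [10] could be avoided by a good formulation.

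We show that this is true for $n\le4$ (Section 3) and false for $n\ge5$ (Section 4). The counterexample excludes all descriptions at once, whatever the number and the degrees of the polynomials, and all functions $\Psi$. In Section 5 we use the same construction to determine how far the polyhedrality of $K$ can be relaxed. We also show there that, unless P = NP, no polynomial-time test can replace $(\mathcal A_\infty)$ as a necessary and sufficient condition.

## 2 Preliminaries

Norms are Euclidean, and $[t]_+:=\max\{t,0\}$. We write $K^\infty$ for the recession cone of a closed convex set $K$. A vector $\xi$ is a *feasible direction* at $x\in K$ if $x+t\xi\in K$ for small $t>0$. The recession function of a finite convex function $h$ is

$$h^\infty(e)=\lim_{t\to+\infty}\frac{h(te)}t=\liminf_{t\to+\infty,\ e'\to e}\frac{h(te')}t .$$

We call $h$ *affine along $e$ with slope $c$* if $h(x+te)=h(x)+ct$ for all $x$ and $t$. The directions along which $h$ is affine with slope zero form a subspace $V(h)$. The next two lemmas are standard.

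**Lemma 1** *Let $h$ be a convex polynomial on $\mathbb R^n$ and let $e\in\mathbb R^n$.*

*(i) If $t\mapsto h(te)$ has degree at most $b$, where $b\ge1$, then $\|\nabla h(te)\|=O(t^{b-1})$ as $t\to+\infty$. If $b=1$, then $h$ is affine along $e$.*

*(ii) If $h^\infty(e)\le0$, then $h$ is affine along $e$ with slope $h^\infty(e)$. This applies whenever $h(x_k)\le0$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to e$.*

*Proof.* By convexity,

$$h(0)+\langle\nabla h(0),x+te\rangle\le h(x+te)\le\tfrac12h(2x)+\tfrac12h(2te).$$

Hence $h(x+te)$ has degree at most $b$ in $t$. Its coefficient of $t^b$ is a bounded polynomial in $x$, so it is constant. This gives both assertions of (i), the first by differentiating in $x$. A convex univariate polynomial of degree at least two grows superlinearly, so (ii) follows from (i) and the formulas for $h^\infty$. □

**Lemma 2** *Consider (1) with any closed convex $K$. Suppose that at each $x\in S$ there is a feasible direction $\xi$ of $K$ such that*

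$$\|\xi\|\le\tau,\qquad\langle\nabla f_i(x),\xi\rangle\le-1\ \text{ whenever } f_i(x)=0. \tag{3}$$

*Then (2) holds.*

*Proof.* Let $x\in K\setminus S$, let $\bar x$ be its projection onto $S$, and take $\xi$ as in (3) at $\bar x$. For $t>f(x)$, the direction $w:=x-\bar x+t\xi$ is feasible at $\bar x$. If $f_i(\bar x)=0$, then $\langle\nabla f_i(\bar x),w\rangle\le f_i(x)-t<0$. Thus $\bar x+\varepsilon w\in S$ for small $\varepsilon>0$, and so $\langle x-\bar x,w\rangle\le0$. This gives $\|x-\bar x\|\le\tau t$. Let $t\downarrow f(x)$. □

For lower estimates we use the gradient inequality. If $L$ is a convex polynomial with $L\le0$ on $S$, then

$$L(x)\le\|\nabla L(x)\|\,d(x,S)\quad\text{for all }x. \tag{4}$$

## 3 Lipschitzian global error bounds in dimension at most four

The positive result rests on a criterion that holds in every dimension and does not involve $(\mathcal A_\infty)$.

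**Theorem 3** *If a description (1) satisfies the Slater condition and $\dim V(f_i)\le2$ for all $i$, then it has a Lipschitzian global error bound.*

The proof uses the following lemma. Write $\hat w:=w/(1+\|w\|)$.

**Lemma 4** *Let $h$ be a convex polynomial that is not affine along $e$. Let $t_k\to+\infty$ and $\|w_k\|=o(t_k)$. Then, along a subsequence, for every sufficiently large constant $C$,*

$$Q_k:=\langle\nabla h(t_ke+w_k),\ Ce+\hat w_k\rangle\to+\infty .$$

*Proof.* Subtracting an affine function changes $Q_k$ by a bounded amount, so assume $h\ge h(0)=0$. By Lemma 1, $h(te)$ has degree $b\ge2$. Let $H_k$ be the maximum of $h(\alpha t_ke+\beta w_k)$ over $(\alpha,\beta)\in[-1,1]^2$. Then $H_k\ge ct_k^b$ for some $c>0$ and all large $k$. Along a subsequence, the polynomials

$$P_k(\alpha,\beta):=h(\alpha t_ke+\beta w_k)/H_k$$

converge coefficientwise to a nonzero convex polynomial $P\ge P(0,0)=0$. We have

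$$Q_k=C\,\frac{H_k}{t_k}\,\partial_\alpha P_k(1,1)+\frac{H_k}{1+\|w_k\|}\,\partial_\beta P_k(1,1). \tag{5}$$

Lemma 1 gives $\partial_\beta P_k(1,0)=O(t_k^{b-1}\|w_k\|/H_k)\to0$. Hence $\partial_\beta P(1,1)\ge\partial_\beta P(1,0)=0$.

If $\partial_\beta P(1,1)>0$, the second term of (5) tends to $+\infty$ and dominates the first.

Otherwise $P(1,\cdot)$ is constant on $[0,1]$, hence on $\mathbb R$. By Lemma 1(i), applied after a translation, $P$ depends on $\alpha$ only. It cannot vanish identically on $[0,1]$, so $\partial_\alpha P(1,1)>0$. The first term of (5) is then at least $c'Ct_k^{b-1}$, with $c'>0$ independent of $C$. By monotonicity of $\nabla h$, the second is at least $\langle\nabla h(t_ke),\hat w_k\rangle=O(t_k^{b-1})$. Any large $C$ gives the conclusion. □

*Proof of Theorem 3.* Translate a Slater point to $0$ and write $K=\{x:\langle a_j,x\rangle\le b_j\ \forall j\}$, so that $b_j\ge0$. Suppose (2) fails. By Lemma 2 there are points $x_k\in S$ at which no feasible direction satisfies (3) with $\tau=k$. We pass to subsequences freely, and assume that

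$$I:=\{i:f_i(x_k)=0\},\qquad J:=\{j:\langle a_j,x_k\rangle=b_j\}$$

do not depend on $k$.

If $(x_k)$ is unbounded, split off its component along a limit direction $e_1$. If the remainder is unbounded, do this once more. We obtain

$$x_k=\sum_{l=1}^r t_{l,k}e_l+w_k,\qquad 0\le r\le2.$$

Here the $e_l$ are orthonormal, $w_k\perp e_l$, $t_{l,k}\to+\infty$, $\|w_k\|=o(t_{l,k})$, and $t_{2,k}=o(t_{1,k})$ if $r=2$. Moreover, either $(w_k)$ is bounded, or $r=2$, $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to e_3$.

Put $\eta_k:=\hat w_k+Ce_2$ if $r=2$, and $\eta_k:=\hat w_k$ otherwise. For $j\in J$, comparing orders of growth gives $\langle a_j,e_l\rangle=0$ for $l\le r$, and thus $\langle a_j,w_k\rangle=b_j\ge0$. So $-\eta_k$ is a feasible direction at $x_k$. We show that, for large $C$,

$$\liminf_k\,\langle\nabla f_i(x_k),\eta_k\rangle>0\quad\text{for all }i\in I. \tag{6}$$

Since $(\eta_k)$ is bounded, a fixed multiple of $-\eta_k$ will then contradict the choice of $x_k$.

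Fix $i\in I$. If $r\ge1$, then $f_i$ is affine along $e_1$ by Lemma 1. If $r=2$ and $f_i$ is not affine along $e_2$, then $\nabla f_i(x_k)=\nabla f_i(t_{2,k}e_2+w_k)$, and Lemma 4 gives (6).

In the remaining cases $f_i$ is affine along each $e_l$, $l\le r$, with some slope $c_l$. Then $\nabla f_i(x_k)=\nabla f_i(w_k)$ and

$$f_i(w_k)=-\sum_{l=1}^r c_lt_{l,k},\qquad\langle\nabla f_i(w_k),\hat w_k\rangle\ge\frac{f_i(w_k)-f_i(0)}{1+\|w_k\|}. \tag{7}$$

If some $c_l\neq0$, the last quotient tends to infinity in absolute value. It tends to $+\infty$ because $f_i$ has an affine minorant, and (6) follows. If all $c_l$ vanish and $(w_k)$ is bounded, then (6) follows from (7) and $f_i(0)<0$.

Finally, let $c_1=c_2=0$ and $\|w_k\|\to\infty$. Since $f_i(w_k)=0$, the polynomial $f_i$ is affine along $e_3$ with a slope $c_3\le0$. As $\dim V(f_i)\le2$, we have $c_3<0$. On $[0,1]$, the convex polynomials $\phi_k(t):=f_i(tw_k)/(1+\|w_k\|)$ lie between their tangents at $0$ and the zero function, so they are uniformly bounded there. A subsequence converges coefficientwise to a convex $\phi$ with $\phi(0)=\phi(1)=0$ and $\phi'(0)=c_3<0$. Therefore $\langle\nabla f_i(x_k),\eta_k\rangle=\phi_k'(1)\to\phi'(1)>0$. □

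**Corollary 5** *Let $n\le4$, and let (1) describe a nonempty set $S$. There are a polyhedron $K'$ with $S\subseteq K'\subseteq K$ and a constant $\tau>0$ such that $d(x,S)\le\tau[f(x)]_+$ for all $x\in K'$.*

*Proof.* If $\dim V(f_i)\ge3$, then $f_i$ is a convex function of at most one linear form, so $\{f_i\le0\}$ is a polyhedron. Let $K'$ be the intersection of these polyhedra with $K$ and $\operatorname{aff}S$. Discard these $f_i$, and also those that vanish on $S$, hence on $\operatorname{aff}S$.

If no polynomial remains, then $S=K'$. Otherwise the remaining ones describe $S$ over $K'$. Each is negative at some point of $S$, and the average of these points is a Slater point. Theorem 3 applies, and the new residual is at most $[f]_+$. □

## 4 A set in dimension five with no global error bound in any description

We start with a family of convex polynomials in the variables $u\in\mathbb R^q$, $y\in\mathbb R^m$ and $s\in\mathbb R$. Set

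$$\rho:=\sum_{i=1}^q u_i^{12}+\|y\|^6+s^4,\qquad M:=\|y\|^4s^3,\qquad N_i:=A_i(y)s^4+B_i(y)s^2,$$

where $A_i$ and $B_i$ are forms of degrees 3 and 6, possibly zero.

**Lemma 6** *Suppose that, for each $i$, the absolute values of the coefficients of $N_i$ sum to at most $\kappa-1$. Then the polynomial*

$$g:=32q\kappa^2\rho^3+\sum_{i=1}^q(u_iM-N_i)^2 \tag{8}$$

*is convex.*

*Proof.* By continuity it suffices to check the Hessian where $y\ne0$ and $s\ne0$. Primes denote derivatives along a fixed direction $(\dot u,\dot y,\dot s)$. Put

$$T:=\rho^{1/12},\qquad\mu:=\|y\|^3s^2T^6,\qquad\sigma:=\max\{\|\dot y\|/\|y\|,\ |\dot s|/|s|\}.$$

Since $|u_i|\le T$, $\|y\|\le T^2$ and $|s|\le T^3$, each of $|u_iM|$, $\|y\|^3s^4$ and $\|y\|^6s^2$ is at most $\mu$. The monomials of $N_i$ have degree at most 8, so the product rule gives

$$|M'|\le7|M|\sigma,\quad|M''|\le42|M|\sigma^2,\quad|N_i'|\le8(\kappa-1)\mu\sigma,\quad|N_i''|\le56(\kappa-1)\mu\sigma^2 .$$

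Let $R:=u_iM-N_i$, $X:=\dot u_iM$ and $Y:=\kappa\mu\sigma$. Then

$$|R|\le\kappa\mu,\qquad|R'-X|\le8Y,\qquad|R''|\le(14|X|+56Y)\sigma .$$

Consequently

$$(R^2)''=2(R'^2+RR'')\ge2(X^2-30|X|Y-56Y^2)\ge-562\,\kappa^2\mu^2\sigma^2 .$$

Also $\mu^2\le T^{24}\min\{\|y\|^6,s^4\}$, and so

$$(\rho^3)''\ge3\rho^2\rho''\ge3T^{24}\big(6\|y\|^4\|\dot y\|^2+12s^2\dot s^2\big)\ge18\mu^2\sigma^2 .$$

Since $32\cdot18>562$, we get $g''\ge0$. □

Give the variables $u$, $y$, $s$ the *weights* $0$, $2$, $3$. Then $M$ has weight 17, each $N_i$ has weight 18, and

$$g=g_{36}(y,s)-2M\sum_i u_iN_i+(\text{terms of weight at most }34),$$

where $g_{36}$ has weight 36 and does not involve $u$. Hence, if $u$ stays bounded, $y=O(T^2)$, $s=O(T^3)$ and $T\to+\infty$, then

$$\partial_{u_i}g=-2MN_i+O(T^{34}),\qquad\nabla_{(y,s)}\,g=O(T^{34}). \tag{9}$$

Thus the derivatives in $u$ can outgrow all the others. This mechanism is borrowed from Shironin's example. To defeat every description we add two ingredients. We confine $u$ to a curved region that carries no nonconstant bounded polynomial, and we use the fact that the weight 35 of $MN_i$ is odd.

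Take $q=2$, $m=1$, $N_1=y^3s^4$, $N_2=y^6s^2$ and $\kappa=2$, so that

$$g=256\,(u_1^{12}+u_2^{12}+y^6+s^4)^3+(u_1y^4s^3-y^3s^4)^2+(u_2y^4s^3-y^6s^2)^2. \tag{10}$$

With $\varphi(u):=u_1^2+2u_2$, define

$$S_0:=\{(u,y,s,z)\in\mathbb R^5:\ \varphi(u)\le0,\ \ g(u,y,s)-z\le0\}.$$

This system satisfies the Slater condition. For $k\ge1$ let $T_k:=2^k$ and $a_k:=\sqrt{1+1/k}$. Define $x_k=(u^k,y_k,s_k,z_k)$ by

$$u^k:=(a_k^2,\ \tfrac12-a_k^2),\quad y_k:=T_k^2,\quad s_k:=a_kT_k^3,\quad z_k:=g(u^k,y_k,s_k)+kT_k^{34}. \tag{11}$$

Note that $\varphi(u^k)=(a_k^2-1)^2=k^{-2}$.

**Theorem 7** *The sequence (11) has the following properties.*

*(i) There is $c>0$ such that $d(x_k,S_0)\ge c\,2^k/k^2$ for all large $k$.*

*(ii) If a polynomial $h$ is convex and nonpositive on $S_0$, then $[h(x_k)]_+=O(k^{-2})$. Every partial derivative of $h$ of positive order is $O(T_k^{35})$ at $x_k$.*

*(iii) Every polyhedron containing $S_0$ contains $x_k$ for all large $k$.*

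*Proof.* (i) At $x_k$ we have $MN_1=a_k^7T_k^{35}$ and $MN_2=a_k^5T_k^{35}$, while $\nabla\varphi(u^k)=2(a_k^2,1)$. Consider

$$L_k:=a_k^5T_k^{35}\varphi+g-z .$$

This polynomial is convex and is nonpositive on $S_0$. By (9) the leading terms of its gradient cancel, so $\|\nabla L_k(x_k)\|=O(T_k^{34})$. Since $L_k(x_k)\ge T_k^{35}k^{-2}-kT_k^{34}$, inequality (4) gives (i).

(ii) Let $D:=\{u:\varphi(u)\le0\}$. For $(u,y,s)\in D\times\mathbb R^2$, the polynomial $z\mapsto h(u,y,s,z)$ is convex and bounded above on $[g(u,y,s),+\infty)$. It is therefore affine with nonpositive slope. As $D\times\mathbb R^2$ has interior points, $h=h_0-\lambda z$ for polynomials $h_0,\lambda$ in $(u,y,s)$.

On the interior of $S_0$, the Hessian of $h$ is positive semidefinite and its $(z,z)$ entry is zero. Its $z$-row thus vanishes, so $\lambda$ is a nonnegative constant. Since $S_0$ projects onto $D\times\mathbb R^2$, the polynomial $h_0$ is convex on $D\times\mathbb R^2$.

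Suppose $\lambda=0$. For $u\in D$, the function $h_0(u,\cdot,\cdot)$ is convex and bounded above on $\mathbb R^2$, hence constant. So $h$ is a polynomial in $u$ alone, nonpositive on $D$. The sequence $(u^k)$ is bounded and $u^k-(0,\frac1{2k^2})\in D$, which gives (ii).

Suppose $\lambda>0$, and normalize $\lambda=1$. We show that $h(x_k)\to-\infty$. Let $r:=g-h_0$, and let $\ell$ be an affine minorant of $h_0$ on $D\times\mathbb R^2$. Evaluating $h\le0$ at $z=g$ yields

$$0\le r\le g-\ell\quad\text{on }D\times\mathbb R^2. \tag{12}$$

Let $r_j$ be the part of $r$ of weight $j$. Substitute $(u,T^2y,T^3s)$ in (12) and let $T\to+\infty$. We find $r_j=0$ for $j>36$, and

$$0\le r_{36}(u,y,s)\le g_{36}(y,s)\quad\text{on }D\times\mathbb R^2 .$$

A polynomial in $u$ that is bounded on $D$ is constant. Indeed, $D$ contains a vertical half-line over every $u_1\in\mathbb R$, so such a polynomial is independent of $u_2$, and is then bounded in $u_1$. Hence $r_{36}=r_{36}(y,s)$ does not involve $u$.

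It follows that every derivative of positive order of $h=g-r-z$ has only terms of weight at most 35. This proves the assertion on derivatives. For the values of $h$ there are two cases.

*Case 1: $r_{36}\ne0$.* By weighted homogeneity, $a\mapsto r_{36}(1,a)$ is a nonzero nonnegative polynomial. Let $\nu\ge0$ be its order of vanishing at $a=1$. Since $a_k-1\sim1/(2k)$, there is $c'>0$ such that, for large $k$,

$$r(u^k,y_k,s_k)\ge c'k^{-\nu}T_k^{36}-O(T_k^{35})\ge0 .$$

*Case 2: $r_{36}=0$.* The same substitution in $r\ge0$ now gives $r_{35}\ge0$ on $D\times\mathbb R^2$. Every monomial of weight 35 contains an odd power of $s$, so $r_{35}$ is odd in $s$. Thus $r_{35}=0$, and $r(u^k,y_k,s_k)=O(T_k^{34})$.

In both cases $h(x_k)=-r(u^k,y_k,s_k)-kT_k^{34}\to-\infty$.

(iii) Let $h\le0$ be one of the finitely many affine inequalities defining the polyhedron. By the proof of (ii), either $h(x_k)\to-\infty$, or $h$ depends on $u$ alone and is nonpositive on $D$. Consider the second case. We have $u^k=\bar u+(1/k,-1/k)$, where $\bar u=(1,-\frac12)$ lies on the boundary of $D$. If $h(\bar u)<0$, then $h(u^k)<0$ for large $k$. If $h(\bar u)=0$, then $\bar u$ maximizes $h$ over $D$. So $\nabla h$ is a multiple of $\nabla\varphi(\bar u)=(2,2)$, and $h(u^k)=0$. □

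Combining this with Section 3 gives the exact range of dimensions.

**Theorem 8** *For $n\le4$, every nonempty set of the form (1) has a description with a Lipschitzian global error bound. For $n\ge5$, no description of $S_0\times\mathbb R^{n-5}$ has a global error bound. The latter remains true if the polynomials are only required to be convex on the set described.*

*Proof.* The first assertion is Corollary 5. For the others, restrict the description to $\mathbb R^5\times\{0\}$. This gives a description of $S_0$ and does not change distances. By Theorem 7, $x_k\in K$ for large $k$, $[f(x_k)]_+\to0$ and $d(x_k,S_0)\to\infty$. □

In particular, no choice of description removes the derivative factors from Theorems 7 and 12 of [10]. We can quantify this. As in [10], let $d$ be the largest degree of the $f_i$, and put $|\nabla^j|f(x):=\max_i\|\nabla^jf_i(x)\|$.

**Corollary 9** *Suppose that a description of $S_0$ satisfies*

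$$d(x,S_0)\le\Big(1+\sum_{j=1}^d|\nabla^j|f(x)\Big)^{\theta}\,\Psi([f(x)]_+)\quad\text{for all }x\in K,$$

*with $\theta\ge0$ and $\Psi$ bounded near $0$. Then $\theta\ge1/35$.*

*Proof.* At $x_k$, Theorem 7 gives $2^k/k^2=O(2^{35\theta k})$. □

The obstruction comes from requiring the defining functions to be both convex and polynomial. The convex inequality $d(x,S_0)\le0$ trivially satisfies (2). So does the polynomial system obtained by multiplying $\varphi$ and $g-z$ by $1+\|x\|^2$. This follows from Robinson's estimate $d(x,S)\le\|x-x_0\|\,[f(x)]_+/|f(x_0)|$ at a Slater point $x_0$ [11]. We do not claim that the degree 36 or the exponent $1/35$ is optimal.

## 5 Non-polyhedral constraints and the complexity of the error bound property

We now allow the constraint set in (1) to be any closed convex set, and determine where Corollary 6 of [10] remains valid. We use Mirkil's theorem [8] (see also [4]): *a closed convex cone in $\mathbb R^n$ whose orthogonal projections onto all subspaces are closed is polyhedral.*

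**Theorem 10** *For a nonempty closed convex set $K\subseteq\mathbb R^n$, the following are equivalent.*

*(i) $K$ is at finite Hausdorff distance from a polyhedron.*

*(ii) For every $l\ge0$, each finite system of convex polynomials over $K\times\mathbb R^l$ that satisfies the Slater condition and $(\mathcal A_\infty)$ has a Lipschitzian global error bound.*

*(iii) The property in (ii) holds for $l=4$.*

*Proof.* (i) ⇒ (ii). Since $K\times\mathbb R^l$ also satisfies (i), we may take $l=0$. Adding a cube to the polyhedron in (i), we obtain a polyhedron $P=\{x:Ax\le b\}\supseteq K$ with $P^\infty=K^\infty$. If some $v\in K^\infty$ has $f_i^\infty(v)<0$ for all $i$, then a fixed multiple of $v$ satisfies (3), and we are done.

Otherwise, put $V:=\bigcap_iV(f_i)$. By $(\mathcal A_\infty)$ and Lemma 1, every $v\in K^\infty$ with $\max_i f_i^\infty(v)\le0$ lies in $V$. Let $\pi$ be the orthogonal projection onto $V^\perp$. Then $f_i=f_i\circ\pi$, and $\pi(P)$ is a polyhedron with recession cone $\pi(K^\infty)$. So the closed convex set $\{x\in\pi(P):f(x)\le0\}$ has no nonzero recession direction. It contains $\pi(S)$, which is therefore bounded.

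Let $x_0$ be a Slater point. For $x\in S$, the vector $x-x_0$ violates the system $Av\le0$, $\pi v=0$ by a bounded amount. Hoffman's bound [3] gives $v\in K^\infty\cap V$ with $\|x-x_0-v\|\le C$, where $C$ is independent of $x$. Now $x_0+v\in K$ and $f(x_0+v)=f(x_0)$. By convexity, $\xi:=(x_0+v-x)/|f(x_0)|$ satisfies (3) with $\tau=C/|f(x_0)|$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Assume $0\in K$ and put $G:=K^\infty\subseteq K$. We first show that $G$ is polyhedral. Let $W$ be a subspace and let $\Pi$ be the orthogonal projection onto $W^\perp$. The affine inequalities $\pm(\Pi x)_j-1\le0$ satisfy the Slater condition and $(\mathcal A_\infty)$. By (iii), their solution set $S$ in $K$ satisfies $d(x,S)\le\tau\|\Pi x\|$ on $K$. Apply this to $x=tv$, divide by $t$ and let $t\to+\infty$. Since $S^\infty=G\cap W$, we obtain

$$d(v,G\cap W)\le\tau\|\Pi v\|\quad\text{for all }v\in G.$$

If $\zeta$ lies in the polar cone $(G\cap W)^\circ$, it follows that $0$ minimizes $\tau\|\zeta\|\,\|\Pi v\|-\langle\zeta,v\rangle$ over $v\in G$. The subdifferential sum rule gives $\zeta\in G^\circ+W^\perp$. Thus $G^\circ+W^\perp=(G\cap W)^\circ$ is closed, and so is the projection of $G^\circ$ onto $W$. By Mirkil's theorem $G^\circ$ is polyhedral. Hence $G=\{v:\ell_j(v)\le0\ \forall j\}$ for finitely many linear forms $\ell_j$.

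Next we show that each $\ell_j$ is bounded above on $K$. Otherwise $\ell_j(K)\supseteq[0,+\infty)$. With $g$ as in (10), consider over $K\times\mathbb R^4$ the Slater system

$$\varphi(u)\le0,\qquad g(u,y,s)-\ell_j(x)\le0. \tag{13}$$

Suppose both recession functions are nonpositive at $(v,\omega)\in G\times\mathbb R^4$. Then $\omega=0$, because $g\ge256\rho^3$. The two values are then $0$ and $-\ell_j(v)\ge0$, so both vanish. Thus $(\mathcal A_\infty)$ holds.

The linear map $(x,u,y,s)\mapsto(u,y,s,\ell_j(x))$ sends the solution set of (13) into $S_0$. Each point $x_k$ of (11) has a preimage in $K\times\mathbb R^4$, with residual $k^{-2}$. By Theorem 7(i), the distances from these preimages to the solution set tend to infinity. This contradicts (iii).

Therefore $G\subseteq K\subseteq\{x:\ell_j(x)\le b_j\ \forall j\}$ for some $b_j$. By Hoffman's bound, the last set lies within a bounded distance of $G$. □

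The free variables in (ii) cannot be dropped. The set $K=\{x\in\mathbb R^2:x_1^2\le x_2\}$ violates (i). Yet it has the property for $l=0$: move the Slater point into the interior of $K$, add $x_1^2-x_2$ to the system, and apply Theorem 3.

Finally, for rational data of fixed degree, $(\mathcal A_\infty)$ can be checked in polynomial time. By Lemma 1 it concerns only the directions along which all $f_i$ are affine. These form a subspace given by linear equations, on which $f_i^\infty(v)=\langle\nabla f_i(0),v\rangle$, so at most $p^2$ linear programs suffice. No exact criterion can be checked in polynomial time unless P = NP.

**Theorem 11** *From a quartic form $F$ with integer coefficients one can construct, in polynomial time, a Slater system of two convex polynomials of degree at most 36 over a half-space with the following property. If $F\ge0$, then (2) holds with $\tau=\sqrt2$. Otherwise the system has no global error bound. Consequently, deciding whether such a system has a global error bound is coNP-hard.*

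*Proof.* Use (8) with $q=1$, $N_1=-\|y\|^2F(y)s^2$ and the least admissible $\kappa$. Since the degree is fixed, $g$ can be expanded in polynomial time. Consider the Slater system

$$u\le0,\qquad g(u,y,s)-z\le0,\qquad K=\{s\ge0\}.$$

We have $\partial_ug(0,y,s)=-2MN_1=2\|y\|^6F(y)s^5$.

If $F\ge0$, this derivative is nonnegative on $K$. Then (3) holds with $\xi=(-1,0,0,1)$ at solutions with $u=0$, and with $\xi=(0,0,0,1)$ at the others. Lemma 2 gives $\tau=\sqrt2$.

If $F(\bar y)<0$, put $\delta:=-2\|\bar y\|^6F(\bar y)>0$. Let $x_T\in K$ have coordinates $u=T^{-1/2}$, $y=T^2\bar y$, $s=T^3$ and $z=g(u,y,s)$. Its residual is $T^{-1/2}$. The convex polynomial $\delta T^{35}u+g-z$ is nonpositive on $S$ and equals $\delta T^{69/2}$ at $x_T$. By (9), its gradient there is $O(T^{34})$. So (4) gives $d(x_T,S)\to\infty$ as $T\to+\infty$.

Deciding whether an integer quartic form is nonnegative is coNP-hard [9], which proves the last assertion. □
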